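# Dependence Between Arms and the Regret of Thompson Sampling in the Small Gap Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm reads one entry from each row of a table of rewards. We ask whether Thompson sampling needs the columns of this table to be independent, when each column on its own is iid Gaussian with exactly the law the algorithm assumes. It does. For every $\rho\in(0,1]$ and every large horizon $n$, we construct a two-armed table of this kind whose columns have maximal correlation at most $\rho$. On it, the standard Gaussian Thompson sampler has regret at least $n^{1/2+\kappa\rho}$ with probability close to one, where $\kappa>0$ does not depend on $\rho$. The cause is a Lévy area drift, which we identify through a diffusion approximation for stationary tables. For the sampler whose prior is concentrated around the best mean, we show that the worst-case regret over all couplings of the columns has exact order $\sqrt n\log n$.

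## 1. Introduction

With independent arms, the worst-case regret of Gaussian Thompson sampling (TS) over $n$ periods is $\sqrt n$ up to logarithmic factors (Agrawal and Goyal 2017; Lattimore and Szepesvári 2020, Chapter 36). The hard instances lie in the small gap regime, where the means differ by order $\sqrt\gamma$ and the horizon is of order $1/\gamma$.

Fan and Glynn (2021a) derive diffusion limits for TS in this regime under two feedback mechanisms. In the *random table model*, rewards are indexed by calendar time, and they treat iid rewards. In the *reward stack model*, rewards are indexed by the number of plays, and they allow serial dependence. In both cases the limit sees the noise only through the Brownian limit of each arm's partial sums. It is also insensitive to mis-specification.

Both results assume that different arms are independent. In the random table model this assumption looks harmless. Only one entry of each row is observed, so when the rows are iid, dependence within a row has no effect. This suggests the following question.

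> Suppose each column of the table is exactly iid Gaussian, and the table is drawn before play begins. Can the joint law of the columns hurt Thompson sampling?

The answer is yes, and arbitrarily weak dependence changes the exponent of the regret. Our contributions are as follows.

1) For stationary, weakly dependent tables we derive the limit stochastic differential equation (SDE) for TS (Theorem 1). It contains a drift determined by the one-sided sums of lagged covariances. The drift can be arbitrarily large even when each column is iid and the partial sums converge to independent Brownian motions.

2) For TS with a prior concentrated around the best mean, the expected regret is $O(\sqrt n\log n)$ under every coupling of iid Gaussian columns. A coupling built from the Hilbert matrix attains this order (Theorem 2). With independent arms the same sampler has regret $O(\sqrt{n\log n})$.

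3) Our main result concerns TS with a fixed prior. There are two-armed tables with iid Gaussian columns and maximal correlation at most $\rho$ on which the regret is at least $n^{1/2+\kappa\rho}$, with probability close to one (Theorem 3). No constant inflation of the posterior variance prevents this. A simple elimination rule has regret $O(\sqrt{n\log n})$ on all such tables.

Section 2 sets up the model. Section 3 derives the SDE, and Section 4 states the regret results. Proofs are in Section 5, with two lemmas on independent arms in Appendix A.

### 1.1. Related Work

Diffusion limits for TS are due to Fan and Glynn (2021a) and Kuang and Wager (2024). Kalvit and Zeevi (2021) and Han (2026) study the allocation among tied arms. None of these papers allows lagged dependence between arms.

Audiffren and Ralaivola (2015) and Grünewälder and Khaleghi (2019) design confidence-bound algorithms for stationary mixing rewards indexed by calendar time. The latter stress that adaptively sampled rewards need not inherit the law of the underlying process. Theorem 1 computes this sampling bias for TS.

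Several failures of TS are known. Fan and Glynn (2021b) show that a slightly wrong model for an arm can turn logarithmic expected regret into polynomial expected regret, through rare events. Hamidi and Bayati (2020) and Zhang and Combes (2021) give failures in high dimension. In Theorem 3 there are two arms, the model for each arm is exactly right, and failure is the typical outcome. We know of no earlier lower bound of this kind.

Several of our tools are classical.

- Areas of driving signals are known to create Lie bracket drifts (Sussmann 1991; Kurtz and Protter 1991; Lyons 1998).
- Theorem 1 uses the martingale approximation of Gordin (1969) and perturbed test functions (Kushner 1984).
- The dyadic decomposition in Theorem 2 is the one familiar from Young integration. The logarithm there, and its attainment by the Hilbert matrix, parallel the Rademacher–Menshov theorem (see Kashin and Saakyan 1989).

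What is particular to TS is a conservation law for the bracket (Proposition 1) and a construction that circumvents it (Definition 3).

## 2. Model and Preliminaries

**Reward Tables**

Arm $k\in[K]$ has rewards $X_k(i)=\mu_k+\xi_k(i)$, $i\ge1$. Playing arm $k$ in period $i$ reveals and pays $X_k(i)$. Let $I_k(i)$ indicate this play. Let $N_k(j)$ and $G_k(j)$ be the number of plays and the total reward of arm $k$ through period $j$. The regret is
$$\mathrm{Reg}(n)=\sum_k N_k(n)\,(\max_l\mu_l-\mu_k).$$

**Definition 1.** A table is *admissible* if each column $\xi_k(1),\xi_k(2),\dots$ is iid $N(0,1)$. A two-armed admissible table is *$\rho$-admissible* if $|\mathrm{Corr}(f_1,f_2)|\le\rho$ whenever each $f_k$ is a square-integrable function of the entire column $k$.

Thus $\rho=0$ means independent arms.

**The Gaussian Thompson Sampler**

The sampler uses likelihood variance $c_*^2>0$ and independent $N(0,c_*^2/n_0)$ priors. In period $j+1$ it plays the arm that maximizes
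$$\frac{G_k(j)}{N_k(j)+n_0}+\frac{c_*\,\mathcal N_k(j+1)}{\sqrt{N_k(j)+n_0}} .$$
The *seeds* $\mathcal N_k(i)$ are iid $N(0,1)$ and independent of the table. For admissible tables, $c_*=1$ is the correct specification.

The prior is *fixed* if $n_0>0$ is a constant. It is *concentrated*, as in Fan and Glynn (2021a), if $n_0=b/\gamma$ for a constant $b>0$.

**Re-scaled Processes**

Write
$$\mu_k=\sqrt\gamma\,d_k,\qquad u_k(j)=\gamma(N_k(j)+n_0),\qquad s_k(j)=\sqrt\gamma\,G_k(j),\qquad Y(j)=(u(j),s(j)).$$
A play of arm $k$ in period $i$ adds $\gamma$ to $u_k$ and adds $w_k(i)=\gamma d_k+\sqrt\gamma\,\xi_k(i)$ to $s_k$. Given the whole table and the earlier seeds, this play has probability $p_k(Y(i-1))$, where
$$p_k(u,s)=\mathbb P\Big(k=\arg\max_l\{m_l+c_*\mathcal N_l/\sqrt{u_l}\}\Big),\qquad m_l=s_l/u_l .$$
The $p_k$ are smooth. Differentiating the Gaussian density gives, for $u$ in a compact subset of $(0,\infty)^K$,
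$$|\partial_{s_l}p_k|\le C,\qquad |\partial_{u_l}p_k|\le C(1+|s|). \tag{1}$$
We use the operators
$$V_k=p_k\partial_{s_k},\qquad \mathcal A_d=\sum_kp_k\big(\partial_{u_k}+d_k\partial_{s_k}+\tfrac12\partial_{s_k}^2\big).$$
Here $\mathcal A_d$ generates the known limit for independent arms with unit variance.

Throughout, $\ell=\log(1/\gamma)$ and $\gamma$ is sufficiently small. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants $C$ do not depend on $\gamma$ or $\rho$.

## 3. Derivation of the Diffusion Approximation

### 3.1. SDE Approximation

Suppose arm $l$ is played in period $i$. Its noise changes $p_k$ by about $\sqrt\gamma\,\xi_l(i)\,\partial_{s_l}p_k$, and the change persists. If $\xi_l(i)$ is correlated with later entries of column $k$, those entries are sampled with a bias of order $\sqrt\gamma$. This is the order of the gaps, so the bias should survive in the limit. The following theorem confirms this.

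**Assumption 1.** The sequence $(\xi(i),\,i\in\mathbb Z)$ is stationary and ergodic, with mean zero and $\mathbb E\,\xi_k(0)^2=\sigma_k^2<\infty$. With $\mathcal F_i=\sigma(\xi(j),\,j\le i)$,
$$\sum_{j\ge1}\big\|\mathbb E[\xi(j)\mid\mathcal F_0]\big\|_2<\infty .$$

Define $\Gamma_{lk}=\sum_{j\ge1}\mathbb E[\xi_l(0)\xi_k(j)]$.

**Theorem 1.** *Suppose Assumption 1 holds, $d$ is fixed, and the prior is concentrated. As $\gamma\downarrow0$, the process $Y(\lfloor\cdot/\gamma\rfloor)$ converges weakly in Skorohod space to the unique solution of*
$$du_k=p_k\,dt,\qquad ds_k=\Big(d_kp_k+\sum_l\Gamma_{lk}\,p_l\,\partial_{s_l}p_k\Big)dt+(a^{1/2}dB)_k, \tag{2}$$
*with $u_k(0)=b$ and $s_k(0)=0$. Here $B$ is a standard $K$-dimensional Brownian motion and*
$$a_{kl}=\sigma_k^2\,p_k\,\mathbb I(k=l)+(\Gamma_{kl}+\Gamma_{lk})\,p_kp_l .$$

With unit variances, the generator of (2) is $\mathcal A_d+\sum_{l,k}\Gamma_{lk}V_lV_k$. The antisymmetric part of $\Gamma$ is a mean Lévy area. It leaves no trace in the Brownian limit of the partial sums, but it enters (2).

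### 3.2. Two Arms with IID Columns

Let $K=2$ and define
$$v=c_*\sqrt{1/u_1+1/u_2},\qquad z=(m_1-m_2)/v,$$
so that $p_1=\Phi(z)$. An antisymmetric $\Gamma$ adds $\Gamma_{12}Q$ to the generator, where $Q=V_1V_2-V_2V_1$. This vector field is best described in the coordinates
$$\zeta=c_*^2(u_1+u_2)\int_0^z\frac{dx}{\phi(x)},\qquad \Psi=p_1m_1+p_2m_2+v\phi(z).$$
The first measures the sampler's preference for arm 1. The second is the posterior expectation of the larger mean.

**Proposition 1.** *For each $u$, the map $s\mapsto(\zeta,\Psi)$ is a diffeomorphism of $\mathbb R^2$, and*
$$Qu=0,\qquad Q\zeta=1,\qquad Q\Psi=0 .$$

*Proof.* The pair $(u,\zeta)$ determines $z$, and
$$m_1=\Psi+v(zp_2-\phi(z)),\qquad m_2=\Psi-v(zp_1+\phi(z)). \tag{3}$$
This gives a smooth inverse. Direct differentiation yields $\partial_{m_k}\Psi=p_k$ and
$$Q=\frac{\phi(z)}{v\,u_1u_2}\,\big(p_2\partial_{m_1}-p_1\partial_{m_2}\big).$$
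Hence $Q\Psi=0$ and $Qz=\phi(z)/(c_*^2(u_1+u_2))$. ∎

To make the coefficient of $Q$ large we use Hilbert's inequality. It says that a finite matrix with zero diagonal and off-diagonal entries $1/(\pi(j-i))$ has operator norm at most one (see Montgomery and Vaughan 1974). So the following covariances are valid.

**Definition 2.** Fix $\rho\in(0,1]$ and an integer $L\ge2$. A *block of sign* $\iota=\pm1$ consists of $L$ rows of centered, jointly Gaussian noise. Each column is iid $N(0,1)$, entries in the same row are uncorrelated, and
$$\mathbb E[\xi_1(i)\xi_2(j)]=\frac{\iota\rho}{\pi(j-i)},\qquad i\ne j .$$
A *block of sign* $0$ is a single row of two independent $N(0,1)$ entries.

The area per row in a block of sign $+1$ is
$$\lambda=\frac1L\sum_{1\le i<j\le L}\frac{\rho}{\pi(j-i)}=\frac\rho\pi\sum_{j=2}^L\frac1j .$$

**Remark 1.** Averaging the block-diagonal covariance over its $L$ shifts gives a stationary Gaussian table with iid columns and finite range of dependence. Its partial sums converge to independent standard Brownian motions. By Theorem 1, the limit generator is nevertheless $\mathcal A_d+\lambda Q$, and $\lambda\to\infty$ as $L\to\infty$.

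From now on we take
$$L=\lfloor\gamma^{-1/8}\rfloor,\qquad\text{so that}\qquad \rho\ell/26\le\lambda\le\ell/2 . \tag{4}$$

## 4. Consequences for Regret

### 4.1. Regret With Concentrated Priors

We center the prior at the best mean. This rules out losses caused only by a confident but wrong prior.

**Theorem 2.** *Let $\gamma=1/n$ and use the concentrated prior. Suppose $\max_k\mu_k=0$ and $\min_k\mu_k\ge-1$.*

*(i) For every $K$, every $n\ge2$ and every admissible table,*
$$\mathbb E\,\mathrm{Reg}(n)\le C\sqrt n\,\log n,$$
*where $C$ depends only on $K$, $b$ and $c_*$. For independent arms, $\mathbb E\,\mathrm{Reg}(n)\le C\sqrt{n\log n}$.*

*(ii) Let $K=2$ and $\alpha\in(0,1)$. There is $\kappa>0$ such that the following holds for every $\rho\in(0,1]$ and all sufficiently large $n$. The table made of independent blocks of sign $-1$ is $\rho$-admissible, and on it*
$$\mathbb E\,N_2(n)\ge(1-\alpha)n\qquad\text{whenever}\qquad \mu_1=0,\quad-\kappa\rho\,\frac{\log n}{\sqrt n}\le\mu_2\le0 .$$

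So for each fixed $\rho>0$, the worst-case expected regret of this sampler over $\rho$-admissible tables has exact order $\sqrt n\log n$.

### 4.2. Regret Without Concentrated Priors

A polynomial loss requires more than a push toward the wrong arm. We want that arm to keep winning for a polynomially long time after the dependence has stopped.

Suppose that at a time $t$ both posterior means lie $x$ standard errors below the truth. The arm that is played next recovers. The other is then neglected until a time of order $t\exp(\mathrm{const}\cdot x^2)$. So we need $x$ of order $\sqrt{\log t}$.

The drift $\lambda Q$ cannot lower both means, because it conserves $\Psi$. However, it changes the sampler's preference within a re-scaled time of about $1/\lambda$. It can therefore steer the sampler toward whichever arm is about to have the worse stretch of rewards, and then steer it back. Each such cycle lowers $\Psi$ by order $\lambda^{-1/2}$, and there is time for order $\lambda$ cycles. The total is of order $\sqrt\lambda\asymp\sqrt{\rho\log t}$, which is what we need.

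**Definition 3.** Let
$$H=L\lceil1/(\lambda\gamma L)\rceil,\qquad h=\gamma H,\qquad \theta=\lambda h\in[1,2].$$
A *segment of sign* $\iota\in\{-1,0,1\}$ consists of $H$ rows made of independent blocks of sign $\iota$.

A *cycle* consists of three consecutive segments. The middle one has sign $0$ and is drawn first. Let $W_k$ be $\sqrt\gamma$ times the sum of its column $k$, and put $\iota=\mathrm{sgn}(W_2-W_1)$. Given the middle segment, the first and third are independent segments of signs $\iota$ and $-\iota$.

**Theorem 3.** *Fix $c_*>0$, $n_0>0$ and $\alpha\in(0,1)$. There is $\kappa>0$ such that the following holds for every $\rho\in(0,1]$ and all sufficiently large $n$. There is a two-armed $\rho$-admissible table with $1\ge\mu_1>\mu_2=0$ on which the Gaussian Thompson sampler satisfies*
$$\mathbb P\Big(N_1(n)\le n^{1-\kappa\rho}\ \text{ and }\ \mathrm{Reg}(n)\ge n^{1/2+\kappa\rho}\Big)\ge1-\alpha .$$

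**Remark 2.** These instances are not intrinsically hard. Alternate between the arms, and commit to the leader once the sample means after $j$ plays each differ by more than $4\sqrt{(\log n)/j}$.

Until then each column is read at deterministic rows. So on any admissible table, with probability at least $1-2/n$, all these sample means are within $2\sqrt{(\log n)/j}$ of the truth. For a gap $\Delta\le1$, the expected regret is therefore at most
$$2+\min\{n\Delta,\ 1+64(\log n)/\Delta\}\le3+8\sqrt{n\log n}.$$

**Remark 3.** The table in Theorem 3 never sees the sampler's seeds or actions. It does depend on $n$, and it is neither stationary nor jointly Gaussian. Our constant $\kappa$ is small, and we do not determine the best exponent for fixed priors.

## 5. Proofs for Main Results

### 5.1. Proof for the SDE Approximation

*Proof of Theorem 1.* We first check that (2) is well posed. Let $\Sigma$ be the covariance of $\xi(0)$ and let $D=\mathrm{diag}(p)$. With $\circ$ denoting the entrywise product,
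$$a=D(\Sigma+\Gamma+\Gamma^\top)D+(D-pp^\top)\circ\Sigma .$$
The matrix $\Sigma+\Gamma+\Gamma^\top$ is the long-run covariance, so both terms are positive semidefinite. As $a$ is smooth, $a^{1/2}$ is locally Lipschitz (Stroock and Varadhan 1979, Theorem 5.2.3). By (1), the coefficients are bounded on bounded time intervals. Hence (2) has a unique solution, and it does not explode. Call its generator $\mathcal L$.

Put $g(i)=\sum_{j\ge1}\mathbb E[\xi(i+j)\mid\mathcal F_i]$. Then
$$\mathbb E[\xi(i)+g(i)\mid\mathcal F_{i-1}]=g(i-1),\qquad \mathbb E[\xi_l(i)g_k(i)]=\Gamma_{lk}. \tag{5}$$
The sequence $R(i)=1+|\xi(i)|^2+|g(i)|^2+|g(i-1)|^2$ is stationary, ergodic and integrable.

For smooth, compactly supported $f$, define
$$\hat f(i)=f(Y(i))+\sqrt\gamma\sum_kg_k(i)\,V_kf(Y(i)).$$
Its increments satisfy $|\hat f(i)-\hat f(i-1)|^2\le C\gamma R(i)$. With all derivatives evaluated at $Y(i-1)$, Taylor's theorem gives
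$$
\begin{aligned}
\hat f(i)-\hat f(i-1)={}&\sum_kI_k(i)\Big[\gamma\partial_{u_k}f+w_k(i)\partial_{s_k}f+\tfrac\gamma2\xi_k(i)^2\partial^2_{s_k}f\Big]\\
&+\sqrt\gamma\sum_k\big(g_k(i)-g_k(i-1)\big)V_kf+\gamma\sum_{k,l}I_l(i)\,\xi_l(i)g_k(i)\,\partial_{s_l}V_kf+r(i).
\end{aligned}
$$
Here $|r(i)|\le C\gamma R(i)\min\{1,\sqrt{\gamma R(i)}\}$, so $\mathbb E|r(i)|=o(\gamma)$ uniformly in $i$.

Condition on $\mathcal F_{i-1}$ and the seeds before period $i$. Then $I(i)$ is independent of $(\xi(i),g(i))$, and (5) cancels the terms of order $\sqrt\gamma$. Apart from $r(i)$, the conditional mean increment is $\gamma\mathcal L^{(i)}f(Y(i-1))$. The operator $\mathcal L^{(i)}$ is $\mathcal L$ with $\sigma_k^2$ and $\Gamma_{lk}$ replaced by $\mathbb E[\xi_k(i)^2\mid\mathcal F_{i-1}]$ and $\mathbb E[\xi_l(i)g_k(i)\mid\mathcal F_{i-1}]$.

The conditional mean and variance of each increment are both bounded by $C\gamma\,\mathbb E[R(i)\mid\mathcal F_{i-1}]$. By the ergodic theorem, the partial sums of these bounds converge locally uniformly to a linear function, and $\gamma\max_{i\le T/\gamma}R(i)\to0$. So $\hat f(\lfloor\cdot/\gamma\rfloor)$ is tight with continuous limit points (Jacod and Shiryaev 2003, Theorem VI.4.13). Also $\hat f-f(Y)\to0$ locally uniformly.

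Since $f$ is arbitrary, $Y(\lfloor\cdot/\gamma\rfloor)$ is tight in the one-point compactification of its state space, with continuous limit points (Ethier and Kurtz 1986, Theorem 3.9.1).

Each random coefficient of $\mathcal L^{(i)}f$ multiplies a continuous, compactly supported function of $Y(i-1)$. Approximate these factors by step functions on a fixed time grid and apply the ergodic theorem on each grid interval. This shows that, in probability and locally uniformly in $t$,
$$\gamma\sum_{i\le t/\gamma}(\mathcal L^{(i)}-\mathcal L)f(Y(i-1))\to0 .$$
The martingale part of $\hat f$ is bounded in $L^2$, so every limit point solves the martingale problem for $\mathcal L$. Up to its exit from any compact set, it therefore has the law of the solution of (2). That solution does not explode, which completes the proof. ∎

### 5.2. Proofs for Concentrated Priors

We begin with an estimate for a single block, which is also used in Section 5.3. Let $K=2$ and let $u$ range over a fixed compact rectangle $\mathcal U\subset(0,\infty)^2$. By (3),
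$$|m|\le C(1+|\Psi|+|z|),\qquad p_k|m_k-\Psi|\le C. \tag{6}$$
Every derivative of $m_k$ in $(u,s)$ is $O(1+|m_k|)$, and every derivative of $z$ is $O(1+|m|)$. The derivatives of $\Phi$ decay faster than any power of $z$. Together with (6) and $\partial_{m_k}\Psi=p_k$, this shows that
$$\text{derivatives of order } j\ge1 \text{ of } p_k \text{ and } \Psi \text{ are } O\big((1+|\Psi|)^j\big). \tag{7}$$

**Lemma 1.** *Let $|d|\le\ell$ and let $f$ be smooth on $\mathcal U\times\mathbb R^2$. Suppose its derivatives of orders one to three are $O(\ell^3)$ and vanish where $|\Psi|>\ell$. Start the sampler at $y$ and run it through one block of sign $\iota$ and length $L'\in\{1,L\}$, with $u$ remaining in $\mathcal U$. Then, uniformly in $y$,*
$$\mathbb Ef(Y(L'))=f(y)+\gamma L'\,(\mathcal A_d+\iota\lambda Q)f(y)+O(\gamma^{6/5}L').$$

*Proof.* Let $\widetilde O$ hide powers of $\ell$. By (7), $V_kf$ and its first two derivatives are $\widetilde O(1)$ everywhere. The same holds for $p_k\partial_{u_k}f$ and $p_k\partial^2_{s_k}f$ and their first derivatives.

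Put $\bar w=\sqrt\gamma+\max_{k,i}|w_k(i)|$, so that $|Y(j)-y|\le2L'\bar w$ within the block. Let $\mathbb E'$ denote expectation given the table. Taylor's theorem gives
$$\mathbb E'[f(Y(j))-f(Y(j-1))]=\sum_k\Big\{w_k(j)\,\mathbb E'V_kf(Y(j-1))+p_k(y)\big(\gamma\partial_{u_k}f+\tfrac12w_k(j)^2\partial^2_{s_k}f\big)(y)\Big\}+\widetilde O(L'\bar w^3)$$
and
$$\mathbb E'V_kf(Y(j-1))=V_kf(y)+\sum_{i<j}\sum_lw_l(i)\,V_lV_kf(y)+\widetilde O(L'^2\bar w^2).$$

Substitute the second display into the first, sum over $j$, and take expectations. We have $\mathbb Ew_k(j)=\gamma d_k$ and $\mathbb Ew_k(j)^2=\gamma+\widetilde O(\gamma^2)$. Up to an error $\widetilde O(\gamma^2L'^2)$,
$$\sum_{i<j}\mathbb E[w_l(i)w_k(j)]=\begin{cases}\iota\lambda\gamma L',&(l,k)=(1,2),\\-\iota\lambda\gamma L',&(l,k)=(2,1),\\0,&l=k.\end{cases}$$
Finally $\mathbb E\bar w^3=\widetilde O(\gamma^{3/2})$. By (4), the total error is $\widetilde O(\gamma^{3/2}L'^3)=\widetilde O(\gamma^{5/4}L')$. ∎

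*Proof of Theorem 2(i).* Regret increases with time, so we may run the sampler to the horizon $2^{\bar r}\in[n,2n)$. Then $u_k\in[b,b+2]$. Define
$$S_k(j)=\sqrt\gamma\sum_{i\le j}I_k(i)\xi_k(i),\qquad R=\sqrt\gamma\,\mathrm{Reg}(2^{\bar r}).$$
Let $S^*$ and $\mathcal N^*$ be the maxima of $|S(j)|$ and $|\mathcal N_k(j)|$ up to this horizon. Note that $s_k=S_k-|d_k|\gamma N_k$.

At the last play of a suboptimal arm, its draw beats that of an optimal arm, which has $d=0$. Since also $\gamma|d_k|\le1$, we obtain
$$R\le C(1+S^*+\mathcal N^*). \tag{8}$$
We have $\mathbb E\mathcal N^*\le C\sqrt{\log n}$. For independent arms, Doob's inequality gives $\mathbb ES^*\le C$, which proves the second claim. It remains to show that $\mathbb ES^*\le C\log n$ for every admissible table.

*Step 1: a dyadic identity.* For an integer interval $J=(i,j]$, let $S(J)$ and $p(J)$ be the increments of $S$ and $p(Y)$ over $J$. Put
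$$W_k(J)=\sqrt\gamma\sum_{i'\in J}\xi_k(i'),\qquad M_k(J)=\sqrt\gamma\sum_{i'\in J}\big(I_k(i')-p_k(Y(i'-1))\big)\xi_k(i').$$
Let $\mathcal D_r$, $0\le r\le\bar r$, be the partition of $(0,2^{\bar r}]$ into $2^r$ equal intervals. For a dyadic interval $J=(i,j]$, repeated bisection gives
$$S_k(J)=M_k(J)+p_k(Y(i))\,W_k(J)+\sum_{J'}p_k(J'_-)\,W_k(J'_+). \tag{9}$$
The sum runs over dyadic $J'\subseteq J$ of length at least two, with left and right halves $J'_-$ and $J'_+$.

Let $\nu$ be the measure giving period $i$ the mass $\gamma(1+S^*+R)+\gamma\sum_k|d_k|I_k(i)$, and let $\|\nu\|$ be its total mass. By (1) and (8),
$$|p(J)|\le C\big(|S(J)|+\nu(J)\big),\qquad\|\nu\|\le C(1+S^*+\mathcal N^*). \tag{10}$$

*Step 2: bounds that use only the marginal laws.* Define
$$\Omega=1+\max_{r\le r'\le\bar r}\ \max_{J\in\mathcal D_r}\ 2^{2r/5}\Big(\sum_{J'\in\mathcal D_{r'},\,J'\subseteq J}|W(J')|^2\Big)^{1/2}.$$
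The contribution of one column to the inner sum is $\gamma2^{\bar r-r}\chi^2_N/N$, where $N=2^{r'-r}$ and $\gamma2^{\bar r}\le2$. Since $\mathbb P(\chi_N^2>Nt)\le e^{-Nt/4}$ for $t\ge8$, a union bound shows that every moment of $\Omega$ is bounded uniformly in $n$.

Next let
$$a_r=\Big(\sum_{J\in\mathcal D_r}|M(J)|^2\Big)^{1/2}+\Big(\sum_{J\in\mathcal D_r}|W(J)|^2\Big)^{1/2},\qquad\bar a=\sum_ra_r .$$
Given the table, $M$ is a sum of martingale differences. Hence $\mathbb Ea_r^2\le C$ and $\|\bar a\|_2\le C\log n$.

*Step 3: closing the estimate.* Let $x_r(J)$ be the $\ell^2$ norm of the increments $S(J')$ over $J'\in\mathcal D_r$ contained in $J$. Write $x_r=x_r((0,2^{\bar r}])$. For $J\in\mathcal D_r$, (9), (10) and the Cauchy–Schwarz inequality give
$$|S(J)|\le|M(J)|+|W(J)|+C\Omega2^{-2r/5}\Big(\nu(J)+\sum_{r'>r}x_{r'}(J)\Big). \tag{11}$$
Taking $\ell^2$ norms over $J\in\mathcal D_r$,
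$$x_r\le a_r+C\Omega2^{-2r/5}\Big(\|\nu\|+\sum_{r'>r}x_{r'}\Big).$$

Let $A$ be a large constant, and let $q$ be the least integer with $2^{3q/10}\ge A\Omega^2$. Suppose first that $q\le\bar r$. Summing the last display over $r>q$ and absorbing terms, we get
$$\bar x:=\sum_{r>q}x_r\le2\bar a+C\Omega2^{-2q/5}\|\nu\| .$$
Each interval $(0,j]$ is a union of members of $\mathcal D_q$ and at most one member of each finer partition. Summing (11) over $\mathcal D_q$ therefore gives
$$S^*\le2^{q/2}a_q+C\Omega2^{-2q/5}\big(\|\nu\|+2^{q/2}\bar x\big)+\bar x\le C_A\Omega^5\bar a+\frac CA\|\nu\| .$$
If $q>\bar r$, the final bound follows directly from $S^*\le2^{\bar r/2}a_{\bar r}$.

By (10), a large enough $A$ yields $S^*\le C(\Omega^5\bar a+1+\mathcal N^*)$. The Cauchy–Schwarz inequality and Step 2 now give $\mathbb ES^*\le C\log n$. ∎

*Proof of Theorem 2(ii).* The maximal correlation of two jointly Gaussian families equals their largest linear correlation (Kolmogorov and Rozanov 1960). So the table is $\rho$-admissible by Hilbert's inequality.

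Let $d=(0,-\Delta)$ with $0\le\Delta\le\eta\lambda$, where $\eta\in(0,1)$ is chosen below. Put $\mathcal B=\mathcal A_d-\lambda Q$. In the coordinates $(u,m)$,
$$\mathcal A_d=\sum_kp_k\Big(\partial_{u_k}+\frac{d_k-m_k}{u_k}\partial_{m_k}+\frac1{2u_k^2}\partial^2_{m_k}\Big).$$
By (6), $\mathcal B\Psi=\sum_k(d_k-\Psi)p_k^2/u_k+O(1)$.

Let $\omega_0$ be smooth, even and non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\omega=\omega_0(\Psi/(\eta\lambda))$. Wherever $\omega_0'\neq0$, both $\omega_0'$ and $d_k-\Psi$ have the sign of $-\Psi$. Hence $\mathcal B\omega\ge-C_\eta/\lambda$.

Let $f$ be a smooth, non-increasing function of $z$ with values in $[0,1]$ and compactly supported derivative. Where $\omega f'\ne0$, we have $|d_k-m_k|\le3\eta\lambda+C_f$ and $Qz\ge c_f>0$. So on $\{\omega>0\}$,
$$\mathcal Bf\ge(c_f\lambda-C\eta\lambda-C_f)|f'|-C|f''| .$$
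The function $-f'$ is nonnegative with bounded second derivative, so $|f''|\le C_f|f'|^{1/2}$. The cross term in $\mathcal B(f\omega)$ is $O(1/\lambda)$. For $\eta$ small, depending only on $f$, $b$ and $c_*$, we conclude that
$$\mathcal B(f\omega)\ge\tfrac12c_f\lambda|f'|\omega-C/\lambda,\qquad\mathcal B\big((u_2-b)\omega\big)\ge p_2\omega-C/\lambda. \tag{12}$$
By (6) and (7), Lemma 1 applies to both test functions. We sum it over the complete blocks before time $n$, with total error $O(\gamma^{1/5})$. Initially $z=0$ and $\omega=1$.

First take $f=1$ on $(-\infty,0]$ and $f=0$ on $[1,\infty)$. By (12), $\mathbb E[f\omega]\ge1-o(1)$ at every block boundary. Thus $\mathbb P(z\ge1)\to0$ and $\mathbb E\omega\to1$, uniformly over these times.

Next fix $z_0>0$ with $\Phi(z_0)>1-\alpha/2$, and take $f$ with $f'<0$ on $[-z_0,1]$. Since $0\le f\omega\le1$, (12) shows that the average of $\mathbb E[|f'|\omega]$ over block boundaries is $O(1/\lambda)$. So the average of $\mathbb P(z\ge-z_0)$ tends to zero.

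The second inequality in (12) now gives $\mathbb EN_2(n)/n\ge\Phi(z_0)-o(1)$. Choose $\eta$ to suit both functions $f$. By (4), $\kappa=\eta/26$ works. ∎

### 5.3. Proofs for Fixed Priors

We state two lemmas on segments and cycles, prove Theorem 3, and then prove the lemmas.

For any real $a$, replacing $s$ by $s-au$ and $d$ by $d-(a,a)$ leaves the plays, $z$ and $\zeta$ unchanged, and lowers $\Psi$ by $a$. We call this *recentering*. It lets us start each cycle at $\Psi=0$.

Fix $\epsilon\in(0,1)$ and $Z>0$. In both lemmas, the sampler starts from a state $(u^0,\zeta^0,\Psi^0)$ with
$$u^0\in[\epsilon,2]^2,\qquad|\zeta^0|\le Z+1,\qquad\Psi^0=0,\qquad\text{and}\qquad|d|\le h^{-1/2}. \tag{13}$$
Constants may depend on $\epsilon$, $Z$ and $c_*$. At each block boundary, define
$$\Xi=(\zeta-\zeta^0-o,\ \Psi).$$
The offset $o$ starts at zero and changes by $\iota\lambda\gamma L'$ over a block of sign $\iota$ and length $L'$. It changes by $\iota\theta$ over a segment, and returns to zero at the end of a cycle.

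A *test function* is a smooth $g:\mathbb R^2\to\mathbb R$ that is constant outside $\{|x|\le2\}$. Constants may also depend on a bound for its first three derivatives.

**Lemma 2.** *Assume (13), and run the sampler through a fixed number $M$ of independent segments with prescribed signs. Then $\mathbb E[|\Xi|^2\wedge1]\le C_Mh$ at every block boundary.*

To describe a cycle, define
$$\Theta(u,\zeta)=(V_1-V_2)(\zeta,\Psi)=\Big(\frac{v\,(u_2p_1+u_1p_2)}{\phi(z)},\ \ \frac{p_1^2}{u_1}-\frac{p_2^2}{u_2}\Big),$$
$$\beta(u,\zeta)=-\frac1{2\sqrt\pi}\big(\Theta(u,\zeta+\theta)-\Theta(u,\zeta-\theta)\big).$$

**Lemma 3.** *Assume (13). At the end of one cycle, $\mathbb E[|\Xi|^2\wedge1]\le Ch$, and every test function $g$ satisfies*
$$\Big|\mathbb Eg(\Xi)-g(0)-\sqrt h\,\nabla g(0)\cdot\beta(u^0,\zeta^0)\Big|\le Ch\big(1+|d|\,|\nabla g(0)|\big).$$

The signs of $\beta$ drive the proof. The function $\Theta_2$ is strictly increasing in $z$. Also $\partial_z\Theta_1=v(u_2-u_1)+z\Theta_1$ and $\Theta_1\ge v\epsilon$, so $\partial_z\Theta_1$ has the sign of $z$ when $|z|\ge3/\epsilon$. Hence there is $Z_0=Z_0(\epsilon,c_*)$ such that, for $u\in[\epsilon,2]^2$ and $\theta\in[1,2]$,
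$$\beta_2<0\ \text{ everywhere},\qquad\zeta\beta_1<0\ \text{ when }|\zeta|\ge Z_0. \tag{14}$$
Thus cycles lower $\Psi$ and also keep $\zeta$ from escaping. This is why the table needs no feedback from the sampler.

*Proof of Theorem 3.* Take $\mu=(\sqrt\gamma,0)$, so that $d=(1,0)$. The relation between $\gamma$ and $n$ is fixed at the end. The noise consists of four independent stages:

1. $\lfloor1/\gamma\rfloor$ rows of independent entries;
2. $j_*=\lfloor\delta/h\rfloor$ independent cycles;
3. $M$ independent segments of sign $-1$;
4. rows of independent entries from then on.

The constants $\delta\le1/6$ and $M$ are chosen below, independently of $\rho$ and $\gamma$.

*Admissibility.* Let $\mathcal E_k$ be generated by the entries of column $k$ in Stages 1 and 4 and in the middle segments. Then $\mathcal E_1$ and $\mathcal E_2$ are independent. Given $\mathcal E=\mathcal E_1\vee\mathcal E_2$, the remaining entries are jointly Gaussian, with iid $N(0,1)$ columns and a cross-covariance of norm at most $\rho$. So each full column is iid $N(0,1)$.

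If $f_k$ is a square-integrable function of column $k$, then $\mathbb E[f_k\mid\mathcal E]$ is $\mathcal E_k$-measurable. By the Kolmogorov–Rozanov theorem and the Cauchy–Schwarz inequality,
$$|\mathrm{Cov}(f_1,f_2)|=|\mathbb E\,\mathrm{Cov}(f_1,f_2\mid\mathcal E)|\le\rho\sqrt{\mathrm{Var}f_1\,\mathrm{Var}f_2}.$$
The table is therefore $\rho$-admissible.

*Stage 1.* Lemma 4 in Appendix A gives $\epsilon$ and $Z$ such that, with probability at least $1-\alpha/4$, this stage ends with
$$u\in[\epsilon,3/2]^2,\qquad|\zeta|\le Z,\qquad|\Psi|\le Z.$$
Enlarge $Z$ so that $Z\ge Z_0$, and condition on such a state. Then $u$ stays in $[\epsilon,2]^2$ during Stage 2 and in $[\epsilon,3]^2$ during Stage 3.

*Stage 2.* Let $(\zeta_j,\Psi_j)$ be the coordinates after $j$ cycles, and let $\Xi_{j+1}$ be their increment over the next cycle. By (14) and compactness, there are constants $0<\beta_-\le\beta_+$ such that
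$$\beta_-\le-\beta_2\le\beta_+\ \text{ for }|\zeta|\le Z+1,\qquad|\beta_1|\ge\beta_-\ \text{ for }Z\le|\zeta|\le Z+1 .$$

Let $\chi$ be smooth, even and non-decreasing on $[0,\infty)$, with $\chi=0$ on $[-Z,Z]$ and $\chi=1$ outside $(-Z-1,Z+1)$. Let $\omega:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. We use the test functions
$$g_1(x)=1-\big(1-\chi(\zeta_j+x_1)\big)\omega(x),\qquad g_2(x)=x_2\,\omega(x).$$
Note that $g_1(x)\ge\chi(\zeta_j+x_1)$, with equality for $|x|\le1$. Let $C_0$ be the constant of Lemma 3 for these functions. Choose $\eta\in(0,1/2)$ with $4C_0\eta\le\beta_-$, and define
$$\tau=\min\big\{j\ge1:\ |\zeta_j|\ge Z+1,\ \text{ or }\ |\Psi_j|\ge\eta h^{-1/2},\ \text{ or }\ |\Xi_j|>1\big\}.$$

For $j<\tau$, recentering by $\Psi_j$ gives $|d|\le2\eta h^{-1/2}$ once $h$ is small, so (13) holds. Let $\mathbb E_j$ and $\mathbb P_j$ denote conditioning on the past after $j$ cycles. On $\{j<\tau\}$, Lemma 3 and (14) give
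$$\mathbb E_j\chi(\zeta_{j+1})\le\chi(\zeta_j)+\sqrt h\,|\chi'(\zeta_j)|\,(2C_0\eta-\beta_-)+C_0h\le\chi(\zeta_j)+C_0h,$$
$$-2\beta_+\sqrt h\le\mathbb E_jg_2(\Xi_{j+1})\le-\tfrac13\beta_-\sqrt h,$$
$$\mathbb E_j\,g_2(\Xi_{j+1})^2+\mathbb P_j(|\Xi_{j+1}|>1)\le Ch .$$

Put $\tau'=\tau\wedge j_*$. Since $hj_*\le\delta$, each of the following events has probability at most $C\delta$:

- $|\zeta_{\tau'}|\ge Z+1$;
- $|\Xi_j|>1$ for some $j\le\tau'$;
- $\big|\sum_{j<\tau'}\big(g_2(\Xi_{j+1})-\mathbb E_jg_2(\Xi_{j+1})\big)\big|>1$.

Choose $\delta$ so that their total probability is at most $\alpha/4$ and $4\beta_+\delta\le\eta$. Outside these events, $g_2(\Xi_j)$ equals the increment of $\Psi$ for all $j\le\tau'$. Therefore
$$-2\beta_+\sqrt h\,\tau'-Z-1\le\Psi_{\tau'}\le-\tfrac13\beta_-\sqrt h\,\tau'+Z+1 .$$
For small $h$ this gives $|\Psi_{\tau'}|<\eta h^{-1/2}$. None of the three stopping conditions then holds at $\tau'$, so $\tau>j_*$. The stage ends with
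$$|\zeta|\le Z+1,\qquad x:=-\Psi\in\big[\tfrac14\beta_-\delta h^{-1/2},\ \eta h^{-1/2}\big]. \tag{15}$$

*Stage 3.* Let $R$ be the constant of Lemma 5 in Appendix A, for $\epsilon$ and $\alpha/4$. Recenter and apply Lemma 2. With probability at least $1-C_Mh\ge1-\alpha/4$, the stage ends with
$$-2M-Z-2\le\zeta\le Z+2-M,\qquad|\Psi+x|\le1 .$$
Choose $M$ so large that this forces $m_2-m_1\ge R$. By (3), we also have $|m_k+x|\le C_M$. Since $x\to\infty$ as $\gamma\downarrow0$, it follows that $d_k-m_k\in[0.9x,1.1x]$ for both arms.

*Stage 4.* By (4), (15) and $h\le2/\lambda$, there is $\kappa_0\in(0,1]$, independent of $\rho$, such that
$$\exp\big(\epsilon x^2/(200c_*^2)\big)\ge\gamma^{-\kappa_0\rho}.$$
Set $\gamma=n^{-1/(1+\kappa_0\rho)}$. By Lemma 5, with probability at least $1-\alpha/4$, arm 1 is played at most $1/\gamma$ more times up to time $n$.

Combining the four stages, $N_1(n)\le4/\gamma$ with probability at least $1-\alpha$. For large $n$, this implies
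$$N_1(n)\le4n^{1-\kappa_0\rho/2},\qquad\mathrm{Reg}(n)\ge\tfrac12\sqrt\gamma\,n\ge\tfrac12n^{1/2+\kappa_0\rho/4}.$$
The theorem follows with $\kappa=\kappa_0/5$. ∎

*Proof of Lemma 2.* For a test function $g$, put $F_o=g(\zeta-\zeta^0-o,\Psi)$. The offsets satisfy $|o|\le2M$. By Proposition 1, the derivatives of $F_o$ are bounded and supported in a fixed compact subset of $[\epsilon,3]^2\times\mathbb R^2$, and
$$QF_o=-\partial_oF_o,\qquad|\mathcal A_dF_o|\le C\big(1+|d|\,|\nabla g(\Xi)|\big).$$
Over a block the offset moves from $o$ to $o'=o+\iota\lambda\gamma L'$. We have
$$F_{o'}+\iota\lambda\gamma L'\,QF_{o'}=F_o+O\big((\lambda\gamma L')^2\big),\qquad\mathcal A_dF_{o'}=\mathcal A_dF_o+O(\ell^2\gamma L').$$
Let $\Xi$ and $\Xi'$ be the values before and after the block. Lemma 1, applied to $F_{o'}$, gives
$$\big|\mathbb E[g(\Xi')-g(\Xi)\mid\text{past}]\big|\le C\gamma L'\big(1+|d|\,|\nabla g(\Xi)|\big). \tag{16}$$
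Here the past consists of all earlier rows and seeds.

Now take $g(x)=\vartheta(|x|^2)$, where $\vartheta$ is smooth and non-decreasing, equals the identity on $[0,1]$, and is constant on $[4,\infty)$. Then $g\ge|x|^2\wedge1$ and $|\nabla g|\le C\sqrt g$. Since $|d|\le h^{-1/2}$, the right side of (16) is at most $C\gamma L'(1+g(\Xi)/h)$. The numbers $\gamma L'$ sum to $Mh$. Gronwall's inequality gives $\mathbb Eg(\Xi)\le he^{CM}$. ∎

*Proof of Lemma 3.* Let $\mathbb P^0$ be the law obtained when $\iota$ is instead a fair sign, independent of the middle segment. With $D=\mathrm{sgn}(W_2-W_1)$,
$$\frac{d\mathbb P}{d\mathbb P^0}=1+\iota D\le2 .$$
Under $\mathbb P^0$ and given $\iota$, Lemma 2 and (16) apply. This proves the first claim.

Let $E=h(1+|d|\,|\nabla g(0)|)$, and write $\Xi(j)$ for the value after $j$ rows. Since $|\nabla g(\Xi)|\le|\nabla g(0)|+C(|\Xi|\wedge1)$, Lemma 2 gives
$$|d|\,\mathbb E^0|\nabla g(\Xi(j))|\le|d|\,|\nabla g(0)|+C \tag{17}$$
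at every block boundary. The product $\iota D$ is known once the middle segment has ended. So (16) and (17) imply
$$\mathbb E^0g(\Xi(3H))-g(0)=O(E),\qquad\mathbb E^0\big[\iota D\,\big(g(\Xi(3H))-g(\Xi(2H))\big)\big]=O(E).$$
Also $\mathbb E^0[\iota D\,g(\Xi(H))]=0$, because $D$ is symmetric and independent of $(\iota,\Xi(H))$. Hence
$$\mathbb Eg(\Xi(3H))-g(0)=\mathbb E^0\big[\iota D\,\big(g(\Xi(2H))-g(\Xi(H))\big)\big]+O(E). \tag{18}$$

In the middle segment every row is a block, and $g(\Xi(j))=F(Y(j))$ with $F=F_{\iota\theta}$. By Taylor's theorem and (17),
$$g(\Xi(2H))-g(\Xi(H))=\sqrt\gamma\sum_{j=H+1}^{2H}\sum_kI_k(j)\,\xi_k(j)\,\partial_{s_k}F(Y(j-1))+r,$$
where $\mathbb E^0|r|=O(E)$. The factor $\iota D$ does not involve the seeds. Conditioning on $\iota$, the table and the earlier seeds, we may therefore replace $I_k(j)\partial_{s_k}F$ by $V_kF$ in (18).

Let $y^\iota$ be the state with coordinates $(u^0,\zeta^0+\iota\theta,0)$. As a function of $(u,\Xi)$, $V_kF$ is bounded and Lipschitz. By Lemma 2,
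$$\mathbb E^0\big|V_kF(Y(j-1))-V_kF(y^\iota)\big|^2\le Ch .$$
Under $\mathbb P^0$, the terms $\sqrt\gamma\,\xi_k(j)\big(V_kF(Y(j-1))-V_kF(y^\iota)\big)$ are martingale differences. Their sum over the $H$ rows has $L^2$ norm $O(h)$. So the right side of (18) equals
$$\sum_k\mathbb E^0[\iota\,V_kF(y^\iota)]\ \mathbb E^0[DW_k]+O(E).$$
The variables $W_1,W_2$ are independent $N(0,h)$, so $\mathbb E^0[DW_2]=-\mathbb E^0[DW_1]=\sqrt{h/\pi}$. Also
$$(V_1-V_2)F(y^\iota)=\nabla g(0)\cdot\Theta(u^0,\zeta^0+\iota\theta).$$
Averaging over $\iota=\pm1$ gives $\sqrt h\,\nabla g(0)\cdot\beta(u^0,\zeta^0)+O(E)$. ∎

## Appendix A. Technical Lemmas for Independent Arms

When all entries are independent, the random table and reward stack models give the same law for the plays and observed rewards (Lattimore and Szepesvári 2020, Section 4.6). We may then suppose that $a/\gamma$ plays of arm $k$ add $d_ka+B_k(a)$ to $s_k$. Here $B_1,B_2$ are independent standard Brownian motions, independent of the seeds.

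**Lemma 4.** *Let $d=(1,0)$, let the prior be fixed, and let all entries be independent. For each $\alpha>0$ there are $\epsilon\in(0,1)$ and $Z$ such that, for small $\gamma$, the state at time $\lfloor1/\gamma\rfloor$ satisfies $u\in[\epsilon,3/2]^2$ and $|\zeta|,|\Psi|\le Z$ with probability at least $1-\alpha$.*

*Proof.* By the law of the iterated logarithm at zero, there is $A$ such that, with probability at least $1-\alpha/2$,
$$\max_{a\le t}|d_ka+B_k(a)|\le\tfrac12c_*\sqrt t\,\Big(A+\tfrac12\sqrt{\log(2/t)}\Big)\qquad\text{for all }t\in(0,2],\ k=1,2 .$$
Condition on such paths, and put $u_*=\min_ku_k$. Since $v\ge c_*/\sqrt{u_*}$, we have $|z|\le A+\frac12\sqrt{\log(2/u_*)}$ up to time $\lfloor1/\gamma\rfloor$. Since $\Phi(-|z|)\ge e^{-z^2}/C$, each arm is played with probability at least $\sqrt{u_*}/C$.

At most two plays go to an arm whose current count is $j$. So the expected number of these periods that begin with $\min_kN_k=j$ is at most $C/\sqrt{\gamma(j+n_0)}$. Summing over $j<\epsilon/\gamma$ and using Markov's inequality,
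$$\mathbb P\big(\min_kN_k(\lfloor1/\gamma\rfloor)<\epsilon/\gamma\ \big|\ B_1,B_2\big)\le C(\sqrt\epsilon+\sqrt\gamma).$$
This is at most $\alpha/2$ for small $\epsilon$ and $\gamma$. On the remaining event, $u\in[\epsilon,3/2]^2$ and $s$ is bounded. Hence $\zeta$ and $\Psi$ are bounded. ∎

**Lemma 5.** *For all $\epsilon\in(0,1)$ and $\alpha>0$ there are $R$ and $x_0\ge1$ with the following property. Let $x_0\le x\le1/\gamma$. Start the sampler, on independent entries, from a state with*
$$u\in[\epsilon,3]^2,\qquad m_2-m_1\ge R,\qquad0.9x\le d_k-m_k\le1.1x\quad(k=1,2).$$
*With probability at least $1-\alpha$, arm 1 is played at most $1/(\gamma x)$ times in the next $\gamma^{-1}\exp(\epsilon x^2/(200c_*^2))$ periods.*

*Proof.* After $a_k/\gamma$ further plays, the posterior mean of arm $k$ is
$$m_k(a_k)=m_k+\frac{(d_k-m_k)a_k+B_k(a_k)}{u_k+a_k}.$$
With probability at least $1-4e^{-\epsilon x/5}$, we have $|B_k(a)|\le\epsilon+xa/10$ for all $a\ge0$ and both $k$. Condition on such paths. Then
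$$m_1(a_1)\le m_1+1+2xa_1/\epsilon,\qquad m_2(a_2)\ge m_2-1+\tfrac x5(a_2\wedge1).$$

Let $t=a_1+a_2$ be the elapsed re-scaled time, and take $R$ so that $R_0=R-3-2/\epsilon>0$. As long as $a_1\le1/x$,
$$m_2(a_2)-m_1(a_1)\ge R_0+\tfrac x5(t\wedge1).$$
Since $v^2\le\bar v^2:=2c_*^2/\epsilon$, arm 1 is then played with probability at most
$$\exp\Big(-\frac{R_0^2}{2\bar v^2}-\frac{x^2(t\wedge1)^2}{50\bar v^2}\Big).$$

The time range in the lemma is $t\le\exp(x^2/(100\bar v^2))$. Stop $a_1$ when it first exceeds $1/x$ or when this range ends. Summing the last bound over periods and using $\gamma\le1/x$, its expectation is at most
$$\frac Cx\,e^{-R_0^2/(2\bar v^2)}+e^{-x^2/(100\bar v^2)}.$$
By Markov's inequality, the total probability of failure is at most
$$4e^{-\epsilon x/5}+Ce^{-R_0^2/(2\bar v^2)}+xe^{-x^2/(100\bar v^2)}.$$
This is at most $\alpha$ when $R$ and $x_0$ are large. ∎
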